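\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\title[How much mixing is needed]{Smooth and match estimation for scalar diffusions: how much mixing is needed for mean square rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smooth and match estimator of a drift parameter was analysed by Gugushvili and Spreij under summability of the strong mixing coefficients. We determine how far this condition can be relaxed when errors are measured in mean square. First we give a formula for the mixing coefficients of a nondegenerate ergodic scalar diffusion in terms of its scale function and invariant law. It needs no tail conditions and is exact at all times, up to universal constants in the value and in the time argument. Next we find the exact asymptotics of the integrated variance of the kernel estimator of the invariant density, for a compactly supported weight and without any mixing condition. Finally, we consider smooth models whose drift depends linearly on the parameter, and only on a bounded interval. Here no estimator has mean squared error $O(1/n),$ even at two parameter values, unless the mixing coefficient is $O(1/t),$ and under this condition the smooth and match estimator attains that rate. For the usual rate of estimation of an $s$ times continuously differentiable invariant density in these models, the necessary and sufficient condition is $O(t^{-2s/(2s+1)}).$
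\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Diffusions with heavy-tailed invariant laws or deep potential wells are natural models for persistent data, see e.g.\ \cite{chc}. Such processes forget their past slowly, whereas statistical theory for diffusions usually asks them to forget it fast. Our setup is the following. Let $X$ be a stationary ergodic solution of the scalar equation
\begin{equation}
\label{sde}
dX_t=\mu(X_t;\theta)dt+\sigma(X_t)dW_t,
\end{equation}
where $W$ is a Brownian motion, $\sigma$ is known and $\theta\in\Theta$ has true value $\theta_0.$ The invariant density is denoted by $\pi=\pi(\cdot;\theta_0).$ One observes $Z_j=X_{j\Delta},$ $j=0,\ldots,n,$ for a fixed $\Delta>0.$ With $N=n+1,$ the kernel estimator of $\pi$ is
\begin{equation*}
\hat\pi(x)=\frac1{Nh}\sum_{j=0}^nK\left(\frac{x-Z_j}{h}\right).
\end{equation*}
The smooth and match estimator $\hat\theta_n$ of \cite{gs} is a measurable minimiser over $\Theta$ of
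\begin{equation*}
R_n(\theta)=\int\left(\mu(x;\theta)\hat\pi(x)-\tfrac12[\sigma^2(x)\hat\pi(x)]'\right)^2w(x)dx,
\end{equation*}
where $w$ is a weight function.

Let $\alpha(t)$ be the strong mixing coefficient of $X.$ Under the condition
\begin{equation}
\label{summable}
\sum_{k\ge0}\alpha(k\Delta)<\infty,
\end{equation}
Gugushvili and Spreij bound the integrated variance of $\hat\pi$ by a multiple of $1/(nh^2)$ and prove that $\hat\theta_n$ is $\sqrt n$-consistent. Their Remark 10 raises the issue of which conditions are needed for the order $1/(nh)$ familiar from independent data. It points to \cite{viennet}, who obtains this order under a condition on the $\beta$-mixing coefficients $\beta(t).$ In fact \eqref{summable} is enough. By a result of Mokkadem, see Section 1.5 in \cite{rio}, the integrated variance is bounded by a multiple of
\begin{equation}
\label{product}
\frac1{nh}\sum_{k=0}^n\alpha(k\Delta)
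\end{equation}
for any stationary sequence. This leaves open whether \eqref{product} is the true order for a diffusion, and whether a condition such as \eqref{summable} is forced by the estimation problem itself.

To answer these questions one needs lower as well as upper bounds on $\alpha(t).$ Upper bounds under drift conditions are given in \cite{veretennikov}, \cite{dfg} and \cite{chc}. Lower bounds on rates of convergence under Lyapunov-type conditions, which match the upper ones in many classes of models, are given in \cite{bm}. Functional inequalities characterise exponential decay through the criterion of \cite{muckenhoupt}, and cover slower rates through Nash and weak Poincar\'e inequalities, see \cite{liggett}, \cite{rw}, \cite{bcr} and \cite{lll}. For Harris chains the $\alpha$- and $\beta$-mixing coefficients are known to satisfy the same moment conditions, see Chapter 9 in \cite{rio}. We are not aware of a two-sided estimate that holds at all times without conditions on the tails.

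In the present work we obtain such an estimate, with universal constants, for nondegenerate ergodic scalar diffusions. It has the following consequences when $w$ has compact support. The integrated variance of $\hat\pi$ is of exact order
\begin{equation*}
\frac1{nh}+\frac1n\sum_{k=0}^n\alpha(k\Delta),
\end{equation*}
a sum instead of the product \eqref{product}, and we identify the leading terms. In smooth models with drift linear in $\theta,$ the mean squared error of $\hat\theta_n$ with a suitable bandwidth is at most of order $1/n+\alpha(cn).$ If moreover $\theta$ affects the drift only on a bounded interval, then every estimator has mean squared error at least of order $\alpha(Cn)$ at one of any two parameter values. For these models we thus obtain necessary and sufficient conditions for the parametric rate and for the usual nonparametric rate.

The paper is organised as follows. Section \ref{assumptions} lists the assumptions and Section \ref{remarks} comments on them. Section \ref{mixing} gives the formula for the mixing coefficients. Section \ref{upper} treats $\hat\pi$ and $\hat\theta_n,$ and Section \ref{lower} treats arbitrary estimators. The theorems are proved in Section \ref{proofs}, using lemmas collected in Appendix \ref{appendix}.

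We use the following notation. The distribution function of $\pi$ is $F,$ and $\langle f\rangle=\int f\,dF.$ The law of the stationary process is $\pp,$ that of the process started at $z$ is $\pp_z,$ and $P_tf(z)=\ee_zf(X_t).$ The hitting time of a point $y$ or a set $I$ is $T_y$ or $T_I.$ By the Markov property, see \cite{bradley},
\begin{equation*}
\alpha(t)=\sup_{A,A'}|\cov(1_A(X_0),1_{A'}(X_t))|,\qquad
\beta(t)=\frac12\iint|p_t-1|\,dF\,dF,
\end{equation*}
where $p_t$ is the transition density with respect to $dF,$ and $2\alpha(t)\le\beta(t).$ The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n.$

\section{Assumptions}
\label{assumptions}

Each theorem states which of the following assumptions it uses.

\begin{assump}
\label{a_sde}
The drift $\mu=\mu(\cdot;\theta_0)$ is locally Lipschitz, and $\sigma$ is strictly positive and continuously differentiable. The function $\sigma^{-2}(x)\exp(\int_0^x2\mu/\sigma^2)$ is integrable and $\pi$ is its normalisation. The integral of $1/(\sigma^2\pi)$ diverges at both $-\infty$ and $\infty.$ The initial value $X_0$ has density $\pi$ and is independent of $W.$
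\end{assump}

\begin{assump}
\label{a_tuning}
The kernel $K$ is continuously differentiable, vanishes outside $[-1,1]$ and integrates to one. The weight $w$ is nonnegative, continuously differentiable, compactly supported and not identically zero. The bandwidth $h=h_n\le1$ tends to zero.
\end{assump}

\begin{assump}
\label{a_linear}
The set $\Theta$ is a nondegenerate compact interval and $\mu(x;\theta)=\mu_0(x)+\theta b(x),$ where $b$ is continuously differentiable and $\int b^2w>0.$ Assumption \ref{a_sde} holds for every value of the parameter.
\end{assump}

\begin{assump}
\label{a_smooth}
For an integer $s\ge2,$ every $\pi(\cdot;\theta)$ is $s$ times continuously differentiable, and $\int u^lK(u)du=0$ for $l=1,\ldots,s-1.$
\end{assump}

\begin{assump}
\label{a_local}
The function $b$ has compact support.
\end{assump}

\section{Remarks on assumptions}
\label{remarks}

\begin{rem}
Apart from local regularity, Assumption \ref{a_sde} says only that $X$ is positive recurrent and stationary. It imposes no moment condition and no rate of mixing. It implies that $\pi$ is continuously differentiable and that $\mu\pi=\frac12(\sigma^2\pi)'.$ \qed
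\end{rem}

\begin{rem}
\cite{gs} allow weights with unbounded support, but recommend and use compactly supported ones in practice. Our upper bounds are proved only for the latter. Lower bounds on integrated errors remain valid if the weight is increased. \qed
\end{rem}

\begin{rem}
Assumption \ref{a_local} is used only in Section \ref{lower}. It ensures that the motion of the process far from the origin does not reveal $\theta.$ We claim no lower bound for parameters that govern the tails of the drift. \qed
\end{rem}

\section{Mixing coefficients}
\label{mixing}

Let $m$ be the median of $\pi,$ and put
\begin{gather*}
q(x)=\min(F(x),1-F(x)),\qquad S(x)=\int_m^x\frac{2\,dy}{\sigma^2(y)\pi(y)},\\
B(x)=q(x)|S(x)|,\qquad \tau(x)=\int_m^xS\,dF.
\end{gather*}
Thus $S$ is a scale function, and $\tau\ge0.$ Define
\begin{equation}
\label{psi}
\Psi(t)=\sup_{x\ne m}\;q(x)\exp\left(-\frac{(t-\tau(x))_+}{B(x)}\right).
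\end{equation}
Finally, let $\chi(x)=\operatorname{sign}(x-m)$ and $r(t)=\ee[\chi(X_0)\chi(X_t)].$

\begin{thm}
\label{thm_mixing}
Under Assumption \ref{a_sde}, for every $t>0,$
\begin{equation}
\label{explicit}
\frac1{16}\Psi(8t)\le\alpha(t)\le\frac12\beta(t)\le40\,\Psi\left(\frac t{288}\right)
\end{equation}
and
\begin{equation}
\label{median}
\frac14r(t)\le\alpha(t)\le\frac12\beta(t)\le4r(t).
\end{equation}
\end{thm}

\begin{rem}
Formula \eqref{psi} can be read as follows. With probability $q(x)$ the process starts beyond $x.$ It then needs a time of order $\tau(x)$ to travel to the median, and it can prolong its stay at an exponential cost with time scale $B(x).$ The theorem says that the most probable of these scenarios determines the mixing rate. The function $B$ is the one in the criterion of \cite{muckenhoupt}. We have not tried to optimise the constants. \qed
\end{rem}

\section{Errors of the smoothing and matching steps}
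\label{upper}

Let $V_n=\var(N^{-1}\sum_{j=0}^n\chi(Z_j))$ be the variance of the sign statistic. We write $\hat\pi^{(0)}=\hat\pi$ and $\hat\pi^{(1)}=\hat\pi',$ and similarly for other functions.

\begin{thm}
\label{thm_variance}
Under Assumptions \ref{a_sde} and \ref{a_tuning}, for $i=0,1,$
\begin{equation*}
\int\var(\hat\pi^{(i)}(x))w(x)dx
=\frac{\int(K^{(i)})^2\int\pi w}{nh^{2i+1}}+V_n\int(\pi^{(i)})^2w+o\left(\frac1{nh^{2i+1}}+V_n\right).
\end{equation*}
Moreover,
\begin{equation}
\label{vn}
\frac1{8N}\sum_{k=0}^n\alpha(k\Delta)\le V_n\le\frac8N\sum_{k=0}^n\alpha(k\Delta).
\end{equation}
\end{thm}

\begin{rem}
This is the sharp form of the variance bounds in Lemma 1 of \cite{gs}. It shows that the integrated variance of $\hat\pi$ is $O(1/(nh))$ if and only if $h\sum_{k\le n}\alpha(k\Delta)$ is bounded. The closest earlier result known to us is the additive expansion of \cite{hallhart} for long-range dependent moving averages. There the extra term comes from a random shift of the density. Here it comes from a random multiple of the density, caused by the time lost in the tails. \qed
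\end{rem}

\begin{thm}
\label{thm_mse}
Let Assumptions \ref{a_sde}--\ref{a_smooth} hold and let $n^{-1/4}\lesssim h\lesssim n^{-1/(2s)}.$ Then
\begin{equation*}
\ee[(\hat\theta_n-\theta_0)^2]\lesssim\frac1n+\alpha\left(\frac{n\Delta}{1152}\right).
\end{equation*}
\end{thm}

\begin{rem}
The term $V_n$ does not appear, because multiplying $\hat\pi$ by a nonzero constant does not change $\hat\theta_n.$ \qed
\end{rem}

\section{Lower bounds}
\label{lower}

The mixing term in Theorem \ref{thm_mse} cannot be removed by any other method, even if the whole path is observed.

\begin{thm}
\label{thm_lower}
Let Assumptions \ref{a_sde}--\ref{a_linear} and \ref{a_local} hold, let $\theta_0\ne\theta_1$ belong to $\Theta,$ and let $\alpha$ be the mixing coefficient under $\theta_0.$ There are $c,C>0$ such that for all $t>0$ and all estimators $\widetilde\theta$ and $\widetilde\pi$ based on $(X_u)_{u\le t},$
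\begin{gather*}
\max_{i=0,1}\ee_{\theta_i}[(\widetilde\theta-\theta_i)^2]\ge c\,\alpha(Ct),\\
\max_{i=0,1}\ee_{\theta_i}\int(\widetilde\pi(x)-\pi(x;\theta_i))^2w(x)dx\ge c\,\alpha(Ct).
\end{gather*}
\end{thm}

Together the preceding results give the exact conditions.

\begin{thm}
\label{thm_iff}
Let Assumptions \ref{a_sde}--\ref{a_local} hold and let $0<\kappa\le1.$ The following statements are equivalent.
\begin{enumerate}
\item[(i)] For one, or equivalently every, $\theta\in\Theta,$ we have $\sup_xq(x)B(x)^\kappa<\infty.$
\item[(ii)] For one, or equivalently every, $\theta\in\Theta,$ we have $\alpha(t)=O(t^{-\kappa}).$
\item[(iii)] With $h\asymp n^{-1/(2s)},$ the mean squared error of $\hat\theta_n$ is $O(n^{-\kappa})$ at every $\theta\in\Theta.$
\item[(iv)] Some sequence of estimators of $\theta$ based on $(X_u)_{u\le n\Delta}$ has mean squared error $O(n^{-\kappa})$ at two distinct points of $\Theta.$
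\end{enumerate}
If $\kappa\le2s/(2s+1),$ they are also equivalent to each of the following.
\begin{enumerate}
\item[(v)] With $h\asymp n^{-1/(2s+1)},$ the $w$-weighted mean integrated squared error of $\hat\pi$ is $O(n^{-\kappa})$ at every $\theta\in\Theta.$
\item[(vi)] Some sequence of density estimators based on $(X_u)_{u\le n\Delta}$ has $w$-weighted mean integrated squared error $O(n^{-\kappa})$ at two distinct points of $\Theta.$
\end{enumerate}
\end{thm}

\begin{rem}
Take $\sigma=1,$ $\mu_0(x)=-\gamma x/(1+x^2)$ with $\gamma>1/2,$ and a smooth compactly supported $b.$ For large $|x|$ the function $q$ is of order $|x|^{1-2\gamma},$ while $B$ and $\tau$ are of order $x^2.$ By \eqref{explicit}, $\alpha(t)$ is of order $t^{1/2-\gamma}.$ Hence \eqref{summable} holds if and only if $\gamma>3/2.$ Mean squared error $O(1/n)$ for $\theta$ is attainable if and only if $\gamma\ge3/2.$ The rate $n^{-2s/(2s+1)}$ for $\pi$ is attainable if and only if $\gamma\ge1/2+2s/(2s+1),$ whereas \eqref{product} delivers it only for $\gamma>3/2.$ \qed
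\end{rem}

\begin{rem}
Theorems \ref{thm_lower} and \ref{thm_iff} concern expected squared errors, the criterion used in Lemma 1 and in the simulations of \cite{gs}. They do not assert that a mixing rate is necessary for $\sqrt n$-consistency in probability. \qed
\end{rem}

\section{Proofs}
\label{proofs}

The generator of $X$ is $L=\frac d{dF}\frac d{dS}.$ We use the following classical facts.

(F1) The process is reversible, and $p_t(x,y)$ is symmetric and jointly continuous for $t>0.$ For $\lambda>0,$ the function $\phi(z)=\ee_ze^{-\lambda T_y}$ is a positive decreasing solution of $L\phi=\lambda\phi$ on $[y,\infty).$ See \cite{itomckean}. Let $\ell_t$ be the local time at $m,$ normalised as an occupation density with respect to $dF.$ Suppose that $g$ is absolutely continuous and that $dg/dS$ is locally Lipschitz apart from a jump of size $J$ at $m.$ The It\^o--Tanaka formula then reads
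\begin{equation}
\label{tanaka}
g(X_t)=g(X_0)+M_t+\int_0^tLg(X_u)du+J\ell_t,\qquad M_t=\int_0^t(\sigma g')(X_u)dW_u.
\end{equation}

(F2) The Dirichlet form of $P_t$ on $L^2(dF)$ is $\mathcal E(g)=\int(dg/dS)^2dS,$ defined for absolutely continuous $g\in L^2(dF)$ for which the integral is finite. The form of the process on $(y,\infty)$ killed at $y$ is its restriction to functions vanishing on $(-\infty,y],$ see Theorem 3.1 in \cite{lll}. For either semigroup $Q_t,$ the spectral theorem gives $\langle gQ_tg\rangle=\int e^{-\lambda t}\nu(d\lambda)$ with a measure $\nu$ on $[0,\infty).$ By Jensen's inequality,
\begin{equation}
\label{jensen}
\langle gQ_tg\rangle\ge\langle g^2\rangle\exp\left(-t\mathcal E(g)/\langle g^2\rangle\right).
\end{equation}

(F3) The kernel $p_t$ is totally positive, see \cite{km}. Hence for bounded $f$ the function $P_tf$ has at most as many sign changes as $f,$ and if the numbers are equal, the signs occur in the same order, see Chapter 5 in \cite{karlin}.

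(F4) The semigroup $P_t$ is bounded and analytic on $L^4(dF),$ see Chapter III in \cite{stein}. In particular $\|\partial_t^2P_tg\|_4\le Ct^{-2}\|g\|_4.$

\begin{proof}[Proof of Theorem \ref{thm_mixing}]
We begin with \eqref{median}. Its first inequality follows by taking $A=A'=(-\infty,m].$ For the last one put
\begin{equation*}
\Gamma_t(u,v)=\pp(F(X_0)\le u,F(X_t)\le v)-uv,\qquad G(u)=2\Gamma_t(u,1/2).
\end{equation*}
For $z=F^{-1}(u)$ we have $\partial_u\Gamma_t(u,v)=\pp_z(F(X_t)\le v)-v,$ which is nonincreasing in $u$ by (F3). Thus $\Gamma_t$ is symmetric, concave in each variable and zero on the boundary of the unit square. It follows that $\Gamma_t\ge0,$ that $\Gamma_t(u,v)\le\Gamma_t(u,v)+\Gamma_t(u,1-v)\le G(u),$ and that
\begin{equation}
\label{slope}
-\frac{G(u)}{1-u}\le-\frac{\Gamma_t(u,v)}{1-u}\le\partial_u\Gamma_t(u,v)\le\frac{\Gamma_t(u,v)}u\le\frac{G(u)}u.
\end{equation}

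Let $I$ be a bounded interval. Applying (F3) to $1_I-c$ for $0<c<1$ shows that $P_t1_I$ is quasi-concave. Dividing by $\langle1_I\rangle$ and shrinking $I$ to $z,$ we see that $p_t(z,\cdot)$ is quasi-concave. So $\{p_t(z,\cdot)>1\}$ is an interval, and $d(z)=\int(p_t(z,\cdot)-1)_+dF$ is a difference of two values of $\partial_u\Gamma_t(u,\cdot).$ By \eqref{slope},
\begin{equation*}
d(z)\le\frac{G(u)}{u(1-u)}.
\end{equation*}
The function $G$ is Lipschitz and vanishes at $0$ and $1.$ With $\varphi(u)=(1-2u)/(2u(1-u)),$ integration by parts gives the Hardy-type inequality of \cite{nehari},
\begin{equation*}
0\le\int_0^1(G'-\varphi G)^2du=\int_0^1(G')^2du-\int_0^1\frac{G^2}{4u^2(1-u)^2}du.
\end{equation*}
Since $G'(u)=-P_t\chi(z),$ we get $\langle d^2\rangle\le4\langle(P_t\chi)^2\rangle=4r(2t).$ Finally,
\begin{equation*}
p_{2t}(x,y)-1=\int(p_t(z,x)-1)(p_t(z,y)-1)dF(z),
\end{equation*}
so that $2\beta(2t)\le\langle(2d)^2\rangle\le16r(2t).$ This proves \eqref{median}.

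For the lower bound in \eqref{explicit} fix $x>m;$ the case $x<m$ is symmetric. Suppose first that $6t\le\tau(x).$ Lemma \ref{l_slow} with $y=m$ shows that for $z\ge x$
\begin{equation*}
P_{t/2}\chi(z)\ge1-2\pp_z(T_m\le t/2)\ge1-e/6>1/2.
\end{equation*}
Hence $\alpha(t)\ge r(t)/4\ge q(x)/16.$ Suppose next that $6t>\tau(x),$ and let $g=\min(S_+/S(x),1).$ Then $\mathcal E(g)=1/S(x).$ As $g$ vanishes on a set of probability $1/2,$ its variance is at least $\langle g^2\rangle/2\ge q(x)/2.$ Since $0\le g\le1,$ inequality \eqref{jensen} for $g-\langle g\rangle$ gives
\begin{equation*}
\alpha(t)\ge\cov(g(X_0),g(X_t))\ge\frac{q(x)}2e^{-2t/B(x)}\ge\frac{q(x)}2e^{-(8t-\tau(x))/B(x)}.
\end{equation*}
Taking the supremum over $x$ yields $\alpha(t)\ge\Psi(8t)/16.$

For the upper bound note that $\ell_{t/2}=0$ on $\{T_m\ge t/2\}.$ By Lemmas \ref{l_density} and \ref{l_local},
\begin{equation*}
\beta(t)=\iint(1-p_t)_+\,dF\,dF\le2\pp(T_m\ge t/2)\le80\,\Psi(t/288).\qedhere
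\end{equation*}
\end{proof}

Lemma \ref{l_local} and the lower bound in \eqref{explicit} also give
\begin{equation}
\label{localalpha}
\pp(T_m\ge t)\le\pp(\ell_t\le t/16)\le640\,\alpha(t/1152).
\end{equation}
In the next two proofs $\eta$ is a fixed bounded function with compact support and $\langle\eta\rangle=1.$

\begin{proof}[Proof of Theorem \ref{thm_variance}]
We have $NV_n=1+2\sum_{k=1}^n(1-k/N)r(k\Delta).$ By (F2), $r$ is nonnegative and nonincreasing. Hence
\begin{equation*}
\frac12\sum_{k=0}^nr(k\Delta)\le\sum_{0\le k\le N/2}r(k\Delta)\le NV_n\le2\sum_{k=0}^nr(k\Delta).
\end{equation*}
Now \eqref{vn} follows from \eqref{median} and $r(0)=4\alpha(0)=1.$

Define
\begin{equation*}
|f|_n^2=\frac2N\sum_{k=1}^n\left(1-\frac kN\right)\cov(f(Z_0),f(Z_k)).
\end{equation*}
This quadratic form is nonnegative by (F2), so $|\cdot|_n$ is a seminorm, and it vanishes on constants. By Lemma \ref{l_compact}(a), for bounded $f$ with mean zero and support in a fixed compact interval,
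\begin{equation}
\label{small}
|f|_n\lesssim\langle|f|\rangle n^{-1/2}.
\end{equation}
Put $\omega_n=V_n+1/(nh^{2i+1})$ and note that $n^{-1/2}h^{-i}=o(\omega_n^{1/2}).$ We claim that
\begin{equation}
\label{eta}
|\eta|_n^2=V_n+o(\omega_n).
\end{equation}
Fix $a\in(0,1/4)$ and let $f_-=1_{\{F\le a\}}$ and $f_+=1_{\{F>1-a\}}.$ Both $\chi-(f_+-f_-)$ and $(1-2a)\eta-(1-f_+-f_-)$ have compact support and mean zero. Since $|\chi|_n^2=V_n-1/N,$ inequality \eqref{small} gives
\begin{equation*}
|f_+-f_-|_n=V_n^{1/2}+O(n^{-1/2}),\qquad(1-2a)|\eta|_n=|f_++f_-|_n+O(n^{-1/2}).
\end{equation*}
Furthermore,
\begin{equation}
\label{cross}
|f_+-f_-|_n^2-|f_++f_-|_n^2=\frac8N\sum_{k=1}^n\left(1-\frac kN\right)\Gamma_{k\Delta}(a,1-a).
\end{equation}
By Lemma \ref{l_density} and \eqref{localalpha},
\begin{align*}
0\le\Gamma_t(a,1-a)&=\iint f_-(x)f_+(y)(1-p_t(x,y))dF(x)dF(y)\\
&\le a\,\pp(T_m\ge t/2)\le640\,a\,\alpha(t/2304).
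\end{align*}
Monotonicity of $\alpha$ gives $\sum_{k=1}^n\alpha(k\Delta/2304)\le2304\sum_{k=0}^n\alpha(k\Delta).$ In view of \eqref{vn}, the quantity \eqref{cross} lies between $0$ and $C_0aV_n$ for an absolute constant $C_0.$ Therefore
\begin{equation*}
\limsup_{n\to\infty}\omega_n^{-1}\left|(1-2a)^2|\eta|_n^2-V_n\right|\le C_0a,
\end{equation*}
and \eqref{eta} follows on letting $a\to0.$

Now let $f_x(z)=h^{-1-i}K^{(i)}((x-z)/h),$ so that
\begin{equation*}
\var(\hat\pi^{(i)}(x))=N^{-1}\var(f_x(Z_0))+|f_x|_n^2.
\end{equation*}
Uniformly for $x$ in the support of $w$ we have $\langle f_x\rangle\to\pi^{(i)}(x),$ $\langle|f_x|\rangle\lesssim h^{-i}$ and $h^{2i+1}\var(f_x(Z_0))\to\pi(x)\int(K^{(i)})^2.$ Applying \eqref{small} to $f_x-\langle f_x\rangle\eta$ and using \eqref{eta}, we find that $|f_x|_n^2=\pi^{(i)}(x)^2V_n+o(\omega_n),$ again uniformly. Integration against $w$ completes the proof.
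\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_mse}]
We have $R_n(\theta)=R_n(\theta_0)+2(\theta-\theta_0)A_n+(\theta-\theta_0)^2D_n,$ where $D_n=\int b^2w\hat\pi^2$ and, after integration by parts,
\begin{equation*}
A_n=\int bw\hat\pi\left(\mu\hat\pi-\tfrac12(\sigma^2\hat\pi)'\right)=\int\psi\hat\pi^2,\qquad
\psi=bw(\mu-\sigma\sigma')+\tfrac14(bw\sigma^2)'.
\end{equation*}
The same computation with $\pi$ in place of $\hat\pi$ shows that $\int\psi\pi^2=0.$ From $R_n(\hat\theta_n)\le R_n(\theta_0)$ we get $|\hat\theta_n-\theta_0|D_n\le2|A_n|.$ As $\Theta$ is bounded, for any fixed $c>0$
\begin{equation}
\label{split}
\ee[(\hat\theta_n-\theta_0)^2]\lesssim\ee A_n^2+\pp(D_n<c).
\end{equation}

Let $\Lambda_n=N^{-1}\sum_j\eta(Z_j),$ which is bounded, and let $\delta=\hat\pi-\Lambda_n\pi.$ Then
\begin{equation*}
A_n=2\Lambda_n\int\psi\pi\delta+\int\psi\delta^2.
\end{equation*}
With $f_x(z)=h^{-1}K((x-z)/h)$ and $\widetilde f_x=f_x-\langle f_x\rangle\eta$ we have
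\begin{equation*}
\delta(x)=\frac1N\sum_{j=0}^n\widetilde f_x(Z_j)+\Lambda_n(\langle f_x\rangle-\pi(x)).
\end{equation*}
Let $x$ range over the support of $w.$ The last term is uniformly $O(h^s)$ by Taylor's formula and Assumption \ref{a_smooth}. The functions $\widetilde f_x$ and $\int\psi(x)\pi(x)\widetilde f_x\,dx$ have mean zero and support in a fixed compact interval. Their supremum norms are $O(1/h)$ and $O(1),$ respectively. Lemma \ref{l_compact}(b) and Minkowski's inequality now give
\begin{equation*}
(\ee A_n^2)^{1/2}\lesssim\left(n^{-1/2}+h^s\right)+\left(n^{-1/2}h^{-1}+h^s\right)^2\lesssim n^{-1/2}.
\end{equation*}

Next let $f=b^2w,$ so that $\langle f\rangle>0.$ By the Cauchy--Schwarz inequality, $D_n\ge(\int f\hat\pi)^2/\int f.$ By uniform continuity of $f,$ the difference between $\int f\hat\pi$ and $N^{-1}\sum_jf(Z_j)$ tends to zero uniformly in the data. Hence for a suitable $c>0,$ all large $n$ and $t=N\Delta,$
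\begin{equation*}
\pp(D_n<c)\le\pp\Bigl(\frac1N\sum_{j=0}^nf(Z_j)<\frac{\langle f\rangle}{32}\Bigr)\le\pp(\ell_t\le t/16)+O(1/n).
\end{equation*}
The last step uses Lemma \ref{l_compact}(c) and Chebyshev's inequality. The theorem follows from \eqref{split} and \eqref{localalpha}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
We use Le Cam's two-point argument. Let $I$ be a compact interval whose interior contains $m$ and the support of $b.$ The ratio $\pi(\cdot;\theta_1)/\pi(\cdot;\theta_0)$ is a positive constant on each component of $\rr\setminus I.$ Started from the same point outside $I,$ the two processes have the same law until $T_I.$ Hence for some $c_0\in(0,1]$ the laws of $(X_u)_{u\le t}$ satisfy $\pp_{\theta_1}\ge c_0\pp_{\theta_0}$ on the event $\{T_I>t\}.$ Since $(\widetilde\theta-\theta_0)^2+(\widetilde\theta-\theta_1)^2\ge(\theta_1-\theta_0)^2/2,$ we obtain
\begin{equation*}
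\sum_{i=0,1}\ee_{\theta_i}[(\widetilde\theta-\theta_i)^2]\ge\frac{c_0}2(\theta_1-\theta_0)^2\,\pp_{\theta_0}(T_I>t).
\end{equation*}
Lemma \ref{l_avoid} and the upper bound in \eqref{explicit} give the first assertion.

The second follows in the same way, with $\int(\pi(\cdot;\theta_1)-\pi(\cdot;\theta_0))^2w$ in place of $(\theta_1-\theta_0)^2.$ This integral is positive. Indeed, the logarithm of the ratio of the densities has derivative $2(\theta_1-\theta_0)b/\sigma^2,$ which is nonzero on an interval where $w>0.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_iff}]
For large $|x|,$ a change of $\theta$ multiplies $q(x)$ and $|S(x)|$ by factors bounded away from zero and infinity. So the condition in (i) does not depend on $\theta.$

Fix $\theta.$ By \eqref{explicit}, $\alpha(t)=O(t^{-\kappa})$ if and only if $t^\kappa\Psi(t)$ is bounded. Since $\Psi(B(x))\ge q(x)/e,$ this implies (i). Conversely, suppose that $B\le Cq^{-1/\kappa}.$ Then
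\begin{equation*}
\tau(x)=\left|\int_m^x\frac Bq\,dF\right|\le C\int_{q(x)}^{1/2}u^{-1-1/\kappa}du\le C\kappa\,q(x)^{-1/\kappa}.
\end{equation*}
Hence $\Psi(t)\le\sup_{u>0}u\exp(\kappa-tu^{1/\kappa}/C),$ which is a constant multiple of $t^{-\kappa}.$ Thus (i) and (ii) are equivalent.

Theorem \ref{thm_mse} shows that (ii) implies (iii), and (iii) trivially implies (iv). If $\kappa\le2s/(2s+1)<1,$ then (ii) and \eqref{vn} give $V_n\lesssim n^{-\kappa}.$ The integrated squared bias of $\hat\pi$ is $O(h^{2s}),$ so Theorem \ref{thm_variance} yields (v), which implies (vi). Finally, each of (iv) and (vi) implies (ii) by Theorem \ref{thm_lower} with $t=n\Delta$ and monotonicity of $\alpha.$
\end{proof}

\appendix
\section{}
\label{appendix}

The lemmas below use only Assumption \ref{a_sde} and facts (F1)--(F4).

\begin{lemma}
\label{l_slow}
Let $m\le y<x\le z$ and $\tau_y(x)=\int_y^x(S-S(y))dF.$ Then $\pp_z(T_y\le t)\le et/\tau_y(x)$ for all $t>0.$
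\end{lemma}

\begin{proof}
Let $\phi(u)=\ee_ue^{-T_y/t}.$ By (F1), for $y<u<x,$
\begin{equation*}
-\frac{d\phi}{dS}(u)\ge\frac1t\int_u^x\phi\,dF\ge\frac{\phi(x)}t(F(x)-F(u)).
\end{equation*}
Integrating over $(y,x)$ with respect to $dS$ gives $1\ge\phi(x)\tau_y(x)/t.$ By Markov's inequality, $\pp_z(T_y\le t)\le e\phi(z)\le e\phi(x).$
\end{proof}

The next lemma is the main step. The Riccati-type construction in the first half of its proof is classical in oscillation theory, cf.\ \cite{hille}.

\begin{lemma}
\label{l_local}
For every $t>0$ we have $\pp(\ell_t\le t/16)\le40\,\Psi(t/144).$
\end{lemma}

\begin{proof}
Put $H=t/144$ and $\varepsilon=\Psi(H)>0.$ We may assume that $\varepsilon<1/2.$ Let $I_a=\{q\ge a\},$ and let $O_u^a$ be the time spent in $I_a$ during $[0,u].$ We first show that for $\varepsilon<a<1/2,$ all $z$ and all $u\ge0,$
\begin{equation}
\label{key}
\pp_z(O_u^a\ge t/4,\ \ell_u\le t/16)\le(\varepsilon/a)^2.
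\end{equation}

By \eqref{psi}, $(H-\tau)_+\ge B\log(a/\varepsilon)>0$ on $I_a\setminus\{m\}.$ Hence on $I_a$ we have $\tau\le H$ and $B\le\overline B,$ where $\overline B=H/\log(a/\varepsilon).$ Let $\lambda=1/(8\overline B)$ and $Q=(q-a)_+.$ For $x>m$ define
\begin{equation*}
\rho(x)=\lambda Q(x)+4\lambda^2\int_x^\infty Q^2dS,
\end{equation*}
and for $x<m$ use the same formula with the integral over $(-\infty,x).$ On the range of integration $Q\le\min(Q(x),\overline B/|S|).$ So the integral is at most
\begin{equation*}
\int_0^\infty\min(Q(x),\overline B/v)^2dv=2\overline BQ(x),
\end{equation*}
and $\rho\le2\lambda Q\le\lambda.$

Let $g(x)=|\int_m^x\rho\,dS|.$ If $y$ is an endpoint of $I_a,$ integration by parts gives $|\int_m^yQ\,dS|=\tau(y).$ Thus $0\le g\le2\lambda H.$ The jump of $dg/dS$ at $m$ is at most $2\lambda.$ Since $\frac12(\sigma g')^2=\rho^2S'/\pi,$ we have almost everywhere
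\begin{equation*}
Lg=-\lambda1_{I_a}-4\lambda^2Q^2S'/\pi\le-\lambda1_{I_a}-\tfrac12(\sigma g')^2.
\end{equation*}
The local martingale $M$ in \eqref{tanaka} and its quadratic variation $[M]$ therefore satisfy
\begin{equation*}
M_u-\tfrac12[M]_u\ge\lambda(O_u^a-2\ell_u-2H).
\end{equation*}
The exponential of the left-hand side has expectation at most one. On the event in \eqref{key} the right-hand side is at least $\lambda(t/8-2H)=16\lambda H=2\log(a/\varepsilon).$ Markov's inequality proves \eqref{key}.

We now classify a path by the level that it exceeds during half of the time. Let $a_j=2^{-j-1}$ for $j\ge0.$ For $j\ge1,$ let $E_j$ be the event that $\ell_t\le t/16$ and that $j$ is the smallest index with $O_t^{a_j}\ge t/2.$ Paths are bounded on $[0,t]$ and spend no time in $I_{a_0}=\{m\}.$ So these events cover $\{\ell_t\le t/16\}$ up to a null set. On $E_j$ the path spends more than $t/2$ outside $I_{a_{j-1}},$ whence
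\begin{equation*}
\pp(E_j)\le\frac2t\int_0^t\pp(E_j,\ X_u\notin I_{a_{j-1}})du.
\end{equation*}
Given $X_u=z,$ both $(X_{u+v})_{v\le t-u}$ and $(X_{u-v})_{v\le u}$ follow the law $\pp_z,$ by reversibility. On $E_j$ one of these two pieces spends at least $t/4$ in $I_{a_j},$ and its local time at $m$ is at most $t/16.$ Also $\pp(X_u\notin I_{a_{j-1}})=4a_j.$ If $a_j>\varepsilon,$ then \eqref{key} gives
\begin{equation*}
\pp(E_j)\le2\cdot4a_j\cdot2(\varepsilon/a_j)^2=16\varepsilon^2/a_j.
\end{equation*}

Let $k\ge0$ be the largest index with $a_k>\varepsilon,$ so that $a_k\le2\varepsilon.$ Then $\sum_{1\le j\le k}\pp(E_j)\le32\varepsilon^2/a_k\le32\varepsilon.$ On $\bigcup_{j>k}E_j$ the path spends more than $t/2$ outside $I_{a_k}.$ By Markov's inequality this has probability at most $4a_k\le8\varepsilon.$ Adding the two bounds completes the proof.
\end{proof}

\begin{lemma}
\label{l_density}
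For all $x,y$ and $t>0,$
\begin{equation*}
1-p_t(x,y)\le\pp_x(T_m\ge t/2)+\pp_y(T_m\ge t/2).
\end{equation*}
\end{lemma}

\begin{proof}
The strong Markov property gives
\begin{equation}
\label{passage}
p_u(x,y)\ge\ee_x[p_{u-T_m}(m,y);T_m<u]
\end{equation}
for almost every $y.$ By continuity and Fatou's lemma this holds for every $y.$ For all $v>0$ we have $p_v(m,m)=\langle p_{v/2}(m,\cdot)^2\rangle\ge1.$ So \eqref{passage} implies $p_v(m,y)=p_v(y,m)\ge\pp_y(T_m<v).$ Inserting this into \eqref{passage} yields
\begin{equation*}
p_t(x,y)\ge\pp_x(T_m<t/2)\,\pp_y(T_m<t/2),
\end{equation*}
which implies the claim.
\end{proof}

\begin{lemma}
\label{l_compact}
Let $f$ be bounded and vanish outside a compact interval $I.$ The following bounds hold with a constant $C$ that depends on $I,$ $\Delta$ and the diffusion, but not on $f$ or $n.$
\begin{enumerate}
\item[(a)] If $\langle f\rangle=0,$ then $\sum_{k\ge1}\cov(f(Z_0),f(Z_k))\le C\langle|f|\rangle^2.$
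\item[(b)] If $\langle f\rangle=0,$ then $\ee(\sum_{j=0}^nf(Z_j))^4\le CN^2\|f\|_\infty^4.$
\item[(c)] In all cases, $\ee(\Delta\sum_{j=0}^nf(Z_j)-\langle f\rangle\ell_{N\Delta})^2\le CN\|f\|_\infty^2.$
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $m\in I.$ Define $g$ by $g(m)=0$ and
\begin{equation*}
\frac{dg}{dS}(x)=\int_{-\infty}^xf\,dF-\langle f\rangle1_{\{x>m\}}.
\end{equation*}
This derivative vanishes outside $I$ and is bounded in absolute value by $\langle|f|\rangle.$ Hence $\|g\|_\infty+\|\sigma g'\|_\infty\le C\langle|f|\rangle.$ By \eqref{tanaka},
\begin{equation}
\label{poisson}
\int_0^tf(X_u)du-\langle f\rangle\ell_t=g(X_t)-g(X_0)-M_t,
\end{equation}
where $M$ is a martingale with $\ee M_t^2\le Ct\langle|f|\rangle^2.$ If $\langle f\rangle=0,$ it follows that $\int_0^tP_uf\,du=P_tg-g.$

(a) The function $u\mapsto\langle fP_uf\rangle$ is nonnegative and nonincreasing. Therefore
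\begin{equation*}
\Delta\sum_{k=1}^n\langle fP_{k\Delta}f\rangle\le\langle f(P_{n\Delta}g-g)\rangle\le2\langle|f|\rangle\|g\|_\infty.
\end{equation*}

(b) By Taylor's formula and (F4), for $j\ge1,$
\begin{equation*}
\|\Delta P_{j\Delta}f-(P_{(j+1)\Delta}g-P_{j\Delta}g)\|_4\le Cj^{-2}\|g\|_\infty.
\end{equation*}
Summing over $j$ shows that $v_k=\sum_{j=0}^kP_{j\Delta}f$ satisfies $\|v_k\|_4\le C\|f\|_\infty$ for all $k.$ Now
\begin{equation*}
\sum_{j=0}^nf(Z_j)=v_n(Z_0)+\sum_{j=1}^n\left(v_{n-j}(Z_j)-P_\Delta v_{n-j}(Z_{j-1})\right)
\end{equation*}
is a sum of $N$ martingale differences with $L^4$-norms at most $2C\|f\|_\infty.$ The claim follows from the inequalities of Burkholder and Minkowski.

(c) In view of \eqref{poisson}, it suffices to bound the second moment of the Riemann sum error $\sum_{j=0}^n\xi_j,$ where $\xi_j=\int_0^\Delta(f(Z_j)-f(X_{j\Delta+u}))du.$ Bounds of this kind are known, see \cite{ac}, and we include a short argument. Let $\nu$ be the spectral measure of $f$ from (F2). For $k\ge1,$
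\begin{equation*}
\ee[\xi_0\xi_k]=\int_0^\Delta\!\!\int_0^\Delta\!\!\int e^{-\lambda k\Delta}(1-e^{\lambda u})(1-e^{-\lambda v})\,\nu(d\lambda)\,du\,dv\le0.
\end{equation*}
Hence $\ee(\sum_j\xi_j)^2\le N\ee\xi_0^2\le4N\Delta^2\|f\|_\infty^2.$
\end{proof}

\begin{lemma}
\label{l_avoid}
Let $I$ be a compact interval with $m$ in its interior. There are $c,C>0$ such that $\pp(T_I>t)\ge c\,\Psi(Ct)$ for all $t>0.$
\end{lemma}

\begin{proof}
Denote the expression under the supremum in \eqref{psi} by $\Psi(t,x).$ Let $y$ be the right endpoint of $I$ and define $y'$ by $S(y')=2S(y).$ For $x\ge y'$ we have $S(x)-S(y)\ge S(x)/2.$ Hence $\tau_y(x)\ge c_1\tau(x)$ for such $x,$ with $c_1=\min(1/2,\tau_y(y')/\tau(y')).$

Fix $x\ge y'.$ Apply \eqref{jensen} to the semigroup $Q_t$ killed at $y$ and to
\begin{equation*}
g=\min\left(\frac{(S-S(y))_+}{S(x)-S(y)},1\right).
\end{equation*}
Since $\langle g^2\rangle\ge q(x)$ and $\mathcal E(g)\le2/S(x),$ we get
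\begin{equation}
\label{stay}
\pp(T_I>t)\ge\langle gQ_tg\rangle\ge q(x)e^{-2t/B(x)}.
\end{equation}
Let $C\ge2+6/c_1.$ If $6t>c_1\tau(x),$ the right-hand side of \eqref{stay} is at least $\Psi(Ct,x).$ Otherwise Lemma \ref{l_slow} gives $\pp(T_I>t)\ge(1-e/6)q(x).$ In both cases $\pp(T_I>t)\ge\Psi(Ct,x)/2.$ The same argument applies on the left of $I.$

The remaining points $x$ form a bounded set, on which $\tau$ and $B$ are at most some $C_2.$ There $\Psi(Ct,x)\le\exp(1-Ct/C_2).$ If $C\ge2C_2/B(y'),$ this is at most $e\,\pp(T_I>t)/q(y'),$ by \eqref{stay} with $x=y'.$ This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Altmeyer and Chorowski(2018)]{ac}
R.~Altmeyer and J.~Chorowski. Estimation error for occupation time functionals of stationary Markov processes. \emph{Stochastic Process. Appl.}, 128, 2018.

\bibitem[Barthe et~al.(2005)]{bcr}
F.~Barthe, P.~Cattiaux and C.~Roberto. Concentration for independent random variables with heavy tails. \emph{Appl. Math. Res. Express}, 2005.

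\bibitem[Bradley(2005)]{bradley}
R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.}, 2, 2005.

\bibitem[Bre\v{s}ar and Mijatovi\'c(2024)]{bm}
M.~Bre\v{s}ar and A.~Mijatovi\'c. Subexponential lower bounds for $f$-ergodic Markov processes. arXiv:2403.14826, 2024.

\bibitem[Chen et~al.(2010)]{chc}
X.~Chen, L.~P. Hansen and M.~Carrasco. Nonlinearity and temporal dependence. \emph{J. Econometrics}, 155, 2010.

\bibitem[Douc et~al.(2009)]{dfg}
R.~Douc, G.~Fort and A.~Guillin. Subgeometric rates of convergence of $f$-ergodic strong Markov processes. \emph{Stochastic Process. Appl.}, 119, 2009.

\bibitem[Gugushvili and Spreij(2012)]{gs}
S.~Gugushvili and P.~Spreij. Parametric inference for stochastic differential equations: a smooth and match approach. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 9, 2012.

\bibitem[Hall and Hart(1990)]{hallhart}
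P.~Hall and J.~D. Hart. Convergence rates in density estimation for data from infinite-order moving average processes. \emph{Probab. Theory Related Fields}, 87, 1990.

\bibitem[Hille(1948)]{hille}
E.~Hille. Non-oscillation theorems. \emph{Trans. Amer. Math. Soc.}, 64, 1948.

\bibitem[It\^o and McKean(1965)]{itomckean}
K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.

\bibitem[Karlin(1968)]{karlin}
S.~Karlin. \emph{Total Positivity}, Vol.~I. Stanford University Press, 1968.

\bibitem[Karlin and McGregor(1959)]{km}
S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.}, 9, 1959.

\bibitem[Liggett(1991)]{liggett}
T.~M. Liggett. $L_2$ rates of convergence for attractive reversible nearest particle systems: the critical case. \emph{Ann. Probab.}, 19, 1991.

\bibitem[L\"ocherbach et~al.(2011)]{lll}
E.~L\"ocherbach, O.~Loukianov and D.~Loukianova. Spectral condition, hitting times and Nash inequality. arXiv:1103.4622, 2011.

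\bibitem[Muckenhoupt(1972)]{muckenhoupt}
B.~Muckenhoupt. Hardy's inequality with weights. \emph{Studia Math.}, 44, 1972.

\bibitem[Nehari(1949)]{nehari}
Z.~Nehari. The Schwarzian derivative and schlicht functions. \emph{Bull. Amer. Math. Soc.}, 55, 1949.

\bibitem[Rio(2017)]{rio}
E.~Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.

\bibitem[R\"ockner and Wang(2001)]{rw}
M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185, 2001.

\bibitem[Stein(1970)]{stein}
E.~M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.

\bibitem[Veretennikov(1997)]{veretennikov}
A.~Yu. Veretennikov. On polynomial mixing bounds for stochastic differential equations. \emph{Stochastic Process. Appl.}, 70, 1997.

\bibitem[Viennet(1997)]{viennet}
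G.~Viennet. Inequalities for absolutely regular sequences: application to density estimation. \emph{Probab. Theory Related Fields}, 107, 1997.

\end{thebibliography}

\end{document}
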